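# Lazy Subgame Solving: Polylogarithmically Many Solves per Subgame in Games with Independent Hands

Claude

*Autonomous unpublished manuscript*

## Abstract

In a perfect-information game, each subgame needs to be solved once. With hidden information, the trunk and the subgames depend on each other, so decomposition methods solve every subgame repeatedly. We determine how much repetition is needed, up to logarithmic factors, in two-player zero-sum games with *independent hands* and payoffs in $[0,1]$. The class allows hidden actions, and it covers Texas hold'em after a constant rescaling of payoffs.

Suppose there are $B$ subgames, and at most $n$ private states and moves at any public state. We give a deterministic algorithm that calls a black-box solver $O(\varepsilon^{-2}\log^6(nB/\varepsilon))$ times on each subgame. Its exploitability in the whole game is at most $\varepsilon$ plus the solver's own error, whatever the depth of the trunk. Deterministic black-box methods need $\Omega(\varepsilon^{-2})$ calls per subgame.

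Nesting the algorithm gives an analogue of depth-first minimax. For a binary public tree with $N$ nodes and depth $D$, and any fixed $\delta>0$, it takes the time of $N^\delta$ tree traversals and the memory of one vector over hands, both up to factors polynomial in $D$, $\log n$ and $1/\varepsilon$.

## 1 Introduction

Search in perfect-information games rests on the fact that a subgame can be solved, replaced by its value, and forgotten. This is why minimax runs in linear time with memory proportional to the depth.

Brown and Sandholm [1] explain why this fails under imperfect information: the right strategy in one subgame depends on what the opponent could obtain in the others. Their techniques improve a precomputed blueprint one subgame at a time. The result is nearly optimal if the blueprint's trunk strategy and estimated subgame values are already nearly correct. They also observe that, without such values, the least exploitable strategy is guaranteed only if all the subgames are solved together.

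This paper asks how much more it costs to solve the subgames together than to solve each of them once.

One would expect the cost to grow with the number of subgames, since new information about one can change the beliefs in all the others. One would also expect it to grow with the number of private hands, since a subgame's value is a nonsmooth function with one argument per hand. The existing guarantees that we know of are polynomial in at least one of these quantities.

We show that when hands are independent, both quantities enter only through their logarithms.

- **Theorem 1.** No subgame needs to be solved more than $\tilde O(\varepsilon^{-2})$ times, where $\tilde O$ hides logarithmic factors. No blueprint is needed, and the error of the subgame solver is not amplified.
- **Theorem 2.** This is optimal, up to logarithmic factors, among deterministic black-box methods.
- **Theorem 3.** The method can be nested. If the depth, $\log n$ and $1/\varepsilon$ are $N^{o(1)}$, a game with a binary public tree can be solved and played in the time of $N^{o(1)}$ traversals, storing $N^{o(1)}$ vectors over hands. The number of hands may be far larger than the public tree.

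The results are asymptotic. We have not optimized constants or exponents, and we report no experiments.

## 2 Sealed Envelope

A small game shows why repetition arises. Player $P_1$ secretly puts a red or a blue card in an envelope. In the subgame that follows, $P_2$ guesses the color. $P_1$ receives 1 if the guess is wrong and 0 otherwise.

Suppose we solve the subgame with both colors equally likely. The solver may correctly return "always guess red," under which red is worth 0 to $P_1$ and blue is worth 1. A trunk that trusts these values switches to blue. A second solve then returns "always guess blue." Only the two answers together show that $P_1$ can secure no more than $\min\{\Pr[\text{red}],\Pr[\text{blue}]\}$, and that $P_2$ should mix the two returned strategies.

Now allow many colors, and let $P_2$ publicly choose one of $B$ tables, each with its own rules. An answer from one table changes the best way to fill the envelope. That changes the beliefs at every other table, whose answers may now be out of date. Refreshing those answers changes the beliefs again. Our algorithm chooses trunk strategies so that these cascades stay short, even when different subgames have different beliefs and are reached with very different probabilities.

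## 3 Notation and Background

We write $|x|$ for the $\ell_1$ norm and $x_+$ for the positive part. A *range* is a probability distribution over hands.

**Games.** A *game with independent hands* is played on a finite rooted *public tree*. At every node, each player holds a private *hand* from a finite set. The initial hands are drawn independently from ranges $p$ and $q$.

Each nonterminal node has an owner, who chooses a *move* from a finite menu that depends on her hand. A move is a probability distribution over pairs (child, her new hand), and one pair is drawn from it. Both players see the child. Only the owner sees the move and her new hand. The other player's hand is unchanged.

At a terminal node $z$ with hands $\theta$ and $\varphi$, $P_2$ pays $P_1$ an arbitrary amount $U_z(\theta,\varphi)\in[0,1]$. Both players have perfect recall. The *exploitability* of a strategy is the amount by which its guarantee is worse than the value of the game.

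This model includes public actions, hidden actions, private draws and public chance events. Bounded correlation between cards can be moved into the payoffs. Suppose that the cards dealt so far always have likelihood ratio $r\le c$ relative to an independent deal. Deal independently, and multiply each terminal payoff by $r/c$. Every expected payoff is then divided by exactly $c$. For heads-up hold'em we can take $c=52^9/(52\cdot51\cdots44)<2.1$.

**Costs.** Let $n\ge2$ bound the number of hands, and the number of (hand, move) pairs, at any node. Let $M\ge n$ bound the time needed to generate a node and multiply its transition or payoff matrix by a vector on either side, using $O(n)$ working memory. A traversal of a public tree with $N$ nodes therefore costs $O(MN)$. Arithmetic, $\exp$ and $\ln$ have unit cost, and memory is counted in numbers.

**Trunks.** A *trunk* is a top part of the public tree that contains either all or none of the children of each of its nodes. Its leaves $\ell$ are the roots of the *subgames*. A terminal node counts as a subgame.

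Fix a trunk strategy of $P_1$. Let $x_\ell(\theta)$ be the probability that her draws follow the path to $\ell$ and leave her with hand $\theta$, when the opponent's nodes are made to follow that path. Let $X$ be the polytope of all attainable $x=(x_\ell)_\ell$. Define $y$ and $Y$ in the same way for $P_2$. A linear function can be optimized over $X$ or $Y$ in one backward pass, which also gives the optimum for each initial hand.

The game reaches $\ell$ with hands $(\theta,\varphi)$ with probability $x_\ell(\theta)y_\ell(\varphi)$. Hence, for all $x\in X$ and $y\in Y$,

$$|x_\ell|\le1,\qquad |y_\ell|\le1,\qquad \sum_\ell |x_\ell|\,|y_\ell|=1. \tag{1}$$

**Solutions.** Let $u(\sigma_1,\sigma_2;\theta,\varphi)$ be the expected payoff in a subgame with the given strategies and initial hands. A *$\Delta$-solution at ranges $(p,q)$* is a pair of vectors $(g,w)$ with entries in $[0,1]$ that meets two conditions. First, there are *witness* strategies $\sigma_1,\sigma_2$ such that

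$$\sum_\theta p(\theta)\,u(\sigma_1,\sigma_2';\theta,\varphi)\ge g(\varphi)\qquad\text{for all }\varphi,\sigma_2',$$

$$\sum_\varphi q(\varphi)\,u(\sigma_1',\sigma_2;\theta,\varphi)\le w(\theta)\qquad\text{for all }\theta,\sigma_1'.$$

Second, $\langle p,w\rangle-\langle q,g\rangle\le\Delta$.

The value lies between $\langle q,g\rangle$ and $\langle p,w\rangle$, so both witnesses have exploitability at most $\Delta$. Conversely, the counterfactual best response values of any profile with duality gap $\Delta$ form a $\Delta$-solution.

A *solver* returns a $\Delta$-solution of a requested subgame at requested ranges. In the terminology of [1], it performs Unsafe subgame solving. We assume nothing about which solution it selects, and the algorithm that calls it sees only $g$ and $w$.

## 4 Prior Approaches to Decomposition

### 4.1 Safe Subgame Solving

Resolving [3] and Reach subgame solving [1] solve a subgame once and guarantee exploitability no higher than the blueprint's. Theorem 2 of [1] bounds the loss, relative to the best completion of a fixed trunk strategy, by twice the largest error in the estimated values. These methods take the trunk strategy and the values as input.

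### 4.2 CFR-D and Depth-Limited Search

CFR-D [3] runs counterfactual regret minimization in the trunk and solves every subgame on every iteration. Its published bound gives $O(I^2A/\varepsilon^2)$ iterations for a trunk with $I$ information sets and $A$ actions per set. Sharper regret analyses reduce this polynomial. We know of none that makes it polylogarithmic for trunks of arbitrary depth. DeepStack [13], ReBeL [2] and Student of Games [15] follow the same pattern, with a learned function in place of the solver; see also [11].

Lazy-CFR [16] postpones an update until enough reach probability has accumulated. Our epochs use that idea. Our final strategy draws one iteration at random, as ReBeL does.

### 4.3 Methods from Convex Optimization

The closest result is by Dong, Jiang, Lee, Padmanabhan and Ye [6]. They minimize a sum of convex functions, the $i$th depending on $d_i$ variables, with $\tilde O(\sum_i d_i)$ subgradient calls. In our setting this corresponds to about $n$ calls per subgame on average. Their dependence on accuracy is logarithmic, which is better than ours. Our dependence on $n$ is polylogarithmic rather than linear, and our bound holds for every subgame individually.

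Linear programs of small treewidth can be solved in nearly linear time [7]. For games, that approach stores the entire program and pays an additional factor polynomial in the number of hands.

Our algorithm is a regularized cutting-plane method in the tradition of Kelley [10]. Regularization has been used to stabilize the solution of a shrinking problem in decremental matching [9]. Our dyadic counting is the Rademacher–Menshov argument, which also underlies lazy updates in interior point methods [12]. Our reweighting of subgames is in the spirit of Clarkson [5].

## 5 Lazy Subgame Solving

The algorithm has three ingredients.

1. It keeps every answer that the solver has given. Its model of the game therefore only becomes less favorable to $P_1$.
2. It chooses $P_1$'s trunk strategy with a *logarithm* of an entropy term for each subgame. The logarithm makes a change of beliefs equally costly in rare and in common subgames, so beliefs can move only when the model's optimum falls.
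3. It chooses the $P_2$ range for each subgame by a separate regret minimizer, whose clock runs at the rate at which $P_1$ enters that subgame.

We describe a test of whether $P_1$ can secure a target $\tau\in[0,1]$. Bisection on $\tau$ then solves the game. For a trunk with $B$ subgames and $\varepsilon\in(0,1)$, set

$$\eta=\frac{\varepsilon}{11},\quad \gamma=\frac\eta B,\quad L=\ln\frac{4n}\gamma,\quad \lambda=\frac{\eta}{2L},\quad K=\Big\lceil\frac{2L}{\eta^2}\Big\rceil,\quad \nu=\frac{\eta^2}{CL^4},$$

where $C$ is a sufficiently large absolute constant. Let $T$ be the least power of two that is at least $2B\ln(2B)/\nu$, and let $\kappa=\eta/(2T)$.

### 5.1 The Model

$P_1$ chooses $x\in X$ and *promises* a counterfactual value $v_\ell(\varphi)$ against each opposing hand in each subgame. These promises play the role of the alternative payoffs in [1]. Her domain is the polytope

$$Z=\{(x,v):\ x\in X,\ \ 0\le v_\ell(\varphi)\le|x_\ell|\text{ for all }\ell,\varphi\}.$$

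Each past call $j$ on subgame $\ell$ used a $P_2$ range $q_j$ and returned a vector $w_j$. It supplies the *cut* $\langle q_j,v_\ell\rangle\le\langle w_j,x_\ell\rangle$. The model charges $P_1$ for violating cuts:

$$\rho_\ell(x,v)=\sum_{j\text{ on }\ell}\big(\langle q_j,v_\ell\rangle-\langle w_j,x_\ell\rangle\big)_+,\qquad f(x,v)=\min_{y\in Y}\sum_\ell\langle y_\ell,v_\ell\rangle-\sum_\ell\rho_\ell(x,v).$$

Define a smoothed range and a regularizer by

$$\pi(x_\ell)=\frac{x_\ell+\gamma\cdot\mathrm{unif}}{|x_\ell|+\gamma},\qquad \psi(x_\ell)=\ln\frac{(|x_\ell|+\gamma)\big(L+H(\pi(x_\ell))\big)}{4L}.$$

Here $\mathrm{unif}$ is the uniform range and $H$ is entropy in nats. Each subgame has a weight $\beta_\ell$, initially $1/B$. The objective is

$$F(x,v)=\min\{f(x,v),\tau\}+\lambda\sum_\ell\beta_\ell\,\psi(x_\ell).$$

### 5.2 Local Clocks

A global clock runs from 0 to 1. Each subgame remembers the ranges $(p_\ell,q_\ell)$ of its latest call and the vector $g_\ell$ returned by that call. When the global clock advances by $\omega$ at the point $(x,v)$, subgame $\ell$ accumulates *mass* $\omega|x_\ell|$ and *excess* $\omega(v_\ell-|x_\ell|g_\ell)$.

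Each subgame divides its mass into *phases* $i=0,1,\dots$. Phase $i$ consists of $K$ *epochs*, each with mass capacity $2^i/(KB)$. The range $q_\ell$ is constant during an epoch. It is chosen by the Hedge algorithm [4], restarted from the uniform range in each phase. Hedge's reward vector for an epoch is that epoch's excess divided by its capacity. Thus $q_\ell$ shifts toward the hands against which $P_1$ has promised too much.

### 5.3 The Test

First solve every subgame once at uniform ranges. Then repeat the following for rounds $t=0,1,\dots$, where $f_t$ and $F_t$ denote the current functions.

1. Find $(x^t,v^t)\in Z$ that maximizes $F_t$ to within $\kappa$. This requires no solver calls.
2. If $f_t(x^t,v^t)<\tau-2\eta$, **reject**.
3. Select a subgame as follows.
   - *Drift.* If $|\pi(x^t_\ell)-p_\ell|>\eta$ for some $\ell$, select one such $\ell$ and set $\omega_t=0$.
   - *Epoch.* Otherwise, advance the clock by the largest $\omega_t\ge0$ that keeps it at most 1 and overfills no epoch. If the clock reaches 1, **accept**. If not, select an $\ell$ whose epoch is full and begin its next epoch, updating $q_\ell$.
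4. For the selected $\ell$, set $p_\ell=\pi(x^t_\ell)$ and call the solver at $(p_\ell,q_\ell)$. Replace $g_\ell$, add the new cut, and multiply $\beta_\ell$ by $1+\nu$.

The weight update makes the beliefs in a frequently solved subgame harder to move. It turns a bound on the average number of calls into a bound for every subgame.

After acceptance, $P_1$ plays by privately drawing a round $t$ with probability $\omega_t$. She follows $x^t$ in the trunk. In subgame $\ell$ she uses the witness for the vector $g_\ell$ that was held at the start of round $t$. After rejection, the cuts yield a strategy for $P_2$ that holds $P_1$ to about $\tau$.

**Theorem 1.** *Consider a two-player zero-sum game with independent hands and payoffs in $[0,1]$, divided into a trunk with $S$ nodes and $B$ subgames. Suppose a solver returns $\Delta$-solutions of the subgames. For any $\varepsilon\in(0,1)$, Lazy subgame solving deterministically computes a $(\Delta+\varepsilon)$-solution of the whole game, and calls the solver at most*

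$$O\!\left(\varepsilon^{-2}\log^6(nB/\varepsilon)\right)$$

*times on each subgame. Apart from these calls, it uses time $M\,(S\log n/\varepsilon)^{O(1)}$ and memory $n\,(S\log n/\varepsilon)^{O(1)}$.*

The proof is in Appendices A and B.

The theorem also applies to estimated values. Suppose an estimator's output is always within $\alpha$ of some $0$-solution in every coordinate. Lower $g$ by $\alpha$, raise $w$ by $\alpha$, and clip to $[0,1]$. This gives a $4\alpha$-solution. So $\tilde O(\varepsilon^{-2})$ evaluations per leaf produce trunk strategies that have completions with exploitability at most $4\alpha+\varepsilon$.

## 6 A Matching Lower Bound

A *black-box* algorithm knows the trunk and learns about the subgames only from the vectors that the solver returns. The resisting oracle of Nemirovski and Yudin [14] can be placed in every subgame at once. This shows that the factor $\varepsilon^{-2}$ must be paid in each of them.

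**Theorem 2.** *Let $B\ge1$ and $0<\varepsilon\le1/4$. For every deterministic black-box algorithm that always outputs an $\varepsilon$-solution, there are a game with independent hands, $B$ subgames and $n=O(B/\varepsilon^2)$, and an exact solver, such that the algorithm calls the solver at least $1/(16\varepsilon^2)$ times on every subgame.*

The proof is in Appendix C.

## 7 Nested Lazy Subgame Solving

The output in Theorem 1 has the same form as the solver's output, so the algorithm can serve as its own solver. Errors add across levels, and repetition counts multiply. Because the repetition count is only polylogarithmic in the number of subgames, one level can shrink the game by a factor much larger than the repetition it causes.

We state the result for binary public trees, in which each node has at most two children. A public action or public chance event with many outcomes can be announced one bit at a time without changing the hands.

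**Theorem 3.** *Consider a two-player zero-sum game with independent hands and payoffs in $[0,1]$, whose public tree is binary with $N$ nodes and depth $D$. Let $\varepsilon\in(0,1)$, $\delta\in(0,1]$ and $Q=(D+\log_2 n+2)/\varepsilon$. An $\varepsilon$-solution can be computed deterministically with*

$$\text{time }\ MN^{1+\delta}\,Q^{O(1/\delta)}\qquad\text{and memory }\ n\,Q^{O(1/\delta)}.$$

*Within the same bounds for an entire play of the game, and with no blueprint, either player can play a randomized strategy with exploitability at most $\varepsilon$.*

The proof is in Appendix D. When $Q\le N$, taking $\delta=\sqrt{\ln Q/\ln N}$ makes both overheads $\exp\!\big(O(\sqrt{\ln N\ln Q})\big)$. This is $N^{o(1)}$ whenever $Q=N^{o(1)}$.

For every $\delta$, the bounds are linear in $M$ and $n$ up to powers of $\log n$. This depends on Theorem 1. With about $n$ calls per subgame, the same recursion would need trunks with about $n^{1/\delta}$ nodes.

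## 8 Conclusion

In zero-sum games with independent hands, coordinating all the subgames to accuracy $\varepsilon$ takes $\tilde\Theta(\varepsilon^{-2})$ solves of each one, for deterministic black-box methods. Nesting gives almost linear time with memory nearly linear in the number of hands, provided the depth, $\log n$ and $1/\varepsilon$ are subpolynomial in the size of the public tree.

The proof relies on identity (1). Correlation with likelihood ratio $c$ is handled by replacing $\varepsilon$ with $\varepsilon/c$, so we obtain no polylogarithmic bound for strongly correlated hands. Whether a tuned version of the algorithm is competitive in practice is also open.

---

# Appendix: Supplementary Material

We use the standard bound for Hedge [4, Theorem 2.2]. With at most $n$ options, rewards in $[-1,1]$, and step size tuned for $K$ steps, its regret after any number of steps up to $K$ is at most $\sqrt{2K\ln n}$.

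## A The Regularizer and the Model

**Lemma 1.** *On $\{x\ge0:|x|\le1\}$, the function $\psi$ is concave, takes values in $[-L,0]$, and has partial derivatives in $[0,2/\gamma]$. Moreover,*

$$\psi\Big(\frac{x+x'}2\Big)-\frac{\psi(x)+\psi(x')}2\ \ge\ \frac{|\pi(x)-\pi(x')|^2}{81L}. \tag{2}$$

*Proof.* Put $z=x+\gamma\cdot\mathrm{unif}$ and $G(z)=|z|\big(L+H(z/|z|)\big)$, so that $\psi(x)=\ln(G(z)/4L)$. The function $G$ is concave, so $\psi$ is too.

Since $0\le H\le L$, we have $L|z|\le G(z)\le2L|z|$. Since $\gamma\le|z|\le2$, the values of $\psi$ lie in $[\ln(\gamma/4),0]\subseteq[-L,0]$. The partial derivatives of $G$ are $L+\ln(|z|/z(\theta))\in[L,2L]$, and $G\ge\gamma L$. This gives the derivative bound.

For (2), write $\pi=\pi(x)$, $\pi'=\pi(x')$, $d=|\pi-\pi'|\le2$ and $\alpha=|z|/(|z|+|z'|)$. Let $\bar\pi=\alpha\pi+(1-\alpha)\pi'$. By Pinsker's inequality,

$$H(\bar\pi)-\alpha H(\pi)-(1-\alpha)H(\pi')=\alpha\,\mathrm{KL}(\pi\|\bar\pi)+(1-\alpha)\,\mathrm{KL}(\pi'\|\bar\pi)\ge\tfrac12\alpha(1-\alpha)d^2.$$

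Let $A=(G(z)+G(z'))/2$, which is at most $L(|z|+|z'|)$. The difference $G((z+z')/2)-A$ equals the left side above multiplied by $(|z|+|z'|)/2$. So the left side of (2) is at least

$$\ln\Big(1+\frac{\alpha(1-\alpha)d^2}{4L}\Big)+\ln\frac{A}{\sqrt{G(z)G(z')}},$$

and both terms are nonnegative.

If $|z|/|z'|\in[1/8,8]$, then $\alpha(1-\alpha)\ge8/81$. The first term is then at least $d^2/(81L)$, because $\ln(1+s)\ge s/2$ on $[0,1]$. Otherwise $G(z)$ and $G(z')$ differ by a factor of at least 4. The second term is then at least $\ln(5/4)\ge4/81\ge d^2/(81L)$. ∎

The next lemma is the per-state regret decomposition of [8], adapted to a public tree.

**Lemma 2.** *There is a deterministic online algorithm over $X$ whose regret after $I$ steps, against linear rewards with coefficients in $[-\Gamma,\Gamma]$, is $O(S^2\Gamma\sqrt{I\ln n})$. It uses $O(SM)$ time per step and $O(Sn)$ memory. The same holds for $Y$.*

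*Proof.* Fix rewards $r=(r_\ell)$ and a strategy $\sigma$ that depends only on the current node and hand. Define values backward. At a leaf, $V(\ell,\theta)=r_\ell(\theta)$. At an opponent's node, $V$ is the sum over the children. At the player's own node, let $V(h,\theta,m)$ be the expected value after move $m$, and let $V(h,\theta)$ be its average under $\sigma$. All these values are at most $S\Gamma$ in absolute value.

For any other such strategy $\sigma^*$, telescoping down the tree gives

$$\langle x^{\sigma^*}-x^\sigma,r\rangle=\sum_{h\text{ own}}\sum_\theta x^{\sigma^*}_h(\theta)\Big(\sum_m\sigma^*(m\mid h,\theta)V(h,\theta,m)-V(h,\theta)\Big).$$

Run Hedge at each pair $(h,\theta)$ with rewards $V(h,\theta,\cdot)$. Summed over the steps, each bracket is $O(S\Gamma\sqrt{I\ln n})$. Also $\sum_\theta x_h^{\sigma^*}(\theta)\le1$. By backward induction, a strategy of this form attains the best total reward over $X$. ∎

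Give each cut $j$ a multiplier $\mu_j\in[0,1]$, and define

$$\Lambda(x,v;y,\mu)=\sum_\ell\Big(\langle y_\ell,v_\ell\rangle+\sum_{j\text{ on }\ell}\mu_j\big(\langle w_j,x_\ell\rangle-\langle q_j,v_\ell\rangle\big)\Big).$$

Then $f=\min_{y,\mu}\Lambda$. For fixed $x$, a maximizing $v$ sets $v_\ell(\varphi)=|x_\ell|$ where $y_\ell(\varphi)>\sum_{j\text{ on }\ell}\mu_jq_j(\varphi)$, and $v_\ell(\varphi)=0$ elsewhere. Therefore

$$\max_v\Lambda=\sum_\ell\langle x_\ell,\tilde w_\ell\rangle,\qquad \tilde w_\ell=\sum_{j\text{ on }\ell}\mu_jw_j+\Big|\Big(y_\ell-\sum_{j\text{ on }\ell}\mu_jq_j\Big)_+\Big|\,\mathbf 1. \tag{3}$$

**Lemma 3.** *Suppose there are $J$ cuts and $\sum_\ell\beta_\ell\le2$. For some $P$ polynomial in $S,J,L,1/\eta$ and $1/\kappa$, each of the following can be computed deterministically in time $MP$ and memory $nP$:*

*(a) a point that maximizes $F$ over $Z$ to within $\kappa$;*

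*(b) a pair $(y,\mu)$ with $\max_Z\Lambda(\cdot\,;y,\mu)\le\max_Zf+\eta$.*

*Proof.* For (a), run the following learners for $I$ steps. At step $i$ they propose $x^i$, $y^i$, $\mu^i$ and a scalar $s^i\in[0,1]$. Let $v^i$ be the maximizer described above, and put $\Lambda_i=\Lambda(x^i,v^i;y^i,\mu^i)$. Write $\Psi(x)=\lambda\sum_\ell\beta_\ell\psi(x_\ell)$.

- The learners for $y$ and $\mu$ receive the linear loss $\Lambda(x^i,v^i;\cdot,\cdot)$. Use Lemma 2 for $y$, and two-option Hedge for each $\mu_j$.
- The learner for $s$ uses two-option Hedge with loss $s\Lambda_i+(1-s)\tau$.
- The learner for $x$ uses Lemma 2 on the gradient at $x^i$ of the concave function $s^i\max_v\Lambda(x,v;y^i,\mu^i)+(1-s^i)\tau+\Psi(x)$.

By (3) and Lemma 1, all coefficients are bounded by a polynomial in $S$, $J$ and $1/\gamma$. So polynomially many steps make the average regret of each of the three groups at most $r=\kappa/3$.

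Let $(\bar x,\bar v)\in Z$ be the average of the points $(x^i,v^i)$. The function given to the $x$ learner is at least $F(x,v)$ for every $(x,v)\in Z$. The regret bounds for $x$, for $s$ and for $(y,\mu)$, together with the concavity of $\Psi$, give in turn

$$\begin{aligned}\max F-r&\le\operatorname{avg}_i\big(s^i\Lambda_i+(1-s^i)\tau+\Psi(x^i)\big)\\&\le\min\{\operatorname{avg}_i\Lambda_i,\tau\}+r+\Psi(\bar x)\\&\le F(\bar x,\bar v)+2r.\end{aligned}$$

For (b), run the same procedure with $s^i=1$ and $\Psi=0$. The averages satisfy

$$\max_Z\Lambda(\cdot\,;\bar y,\bar\mu)\le\operatorname{avg}_i\Lambda_i+r\le f(\bar x,\bar v)+2r,$$

and $2r\le\eta$. Trunk strategies that realize $\bar x$ and $\bar y$ are obtained by averaging the reach probabilities of the (node, hand, move) triples and normalizing. ∎

## B Proof of Theorem 1

We bound the number of calls in one test, analyze its two outcomes, and then apply bisection. A superscript $t$ on $\beta_\ell$, $p_\ell$, $q_\ell$ or $g_\ell$ denotes its value at the start of round $t$.

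**Lemma 4.** *In one test, each subgame begins at most $E=K(\log_2(B+1)+1)$ epochs. Let $\xi^t_\ell=v^t_\ell-|x^t_\ell|g^t_\ell$ and $\bar a_\ell=\sum_t\omega_t|x^t_\ell|$. For every $P_2$ range $q'$ at $\ell$,*

$$\sum_t\omega_t\langle q'-q^t_\ell,\xi^t_\ell\rangle\le2\eta\,(\bar a_\ell+1/B).$$

*Proof.* If phase $i$ has begun, then $(2^i-1)/B\le\bar a_\ell\le1$. This bounds the number of epochs.

The entries of $\xi^t_\ell$ are at most $|x^t_\ell|$ in absolute value. So Hedge's rewards lie in $[-1,1]$, including in an unfinished epoch. Its regret in one phase is at most $\sqrt{2K\ln n}\le\eta K$. After multiplying by the capacity, phase $j$ contributes at most $\eta2^j/B$. If $i$ is the last phase begun, the total is at most $\eta2^{i+1}/B\le2\eta(\bar a_\ell+1/B)$. ∎

**Lemma 5.** *Throughout a test, $\sum_\ell\beta_\ell\le2$. Consequently the test stops, and each subgame is solved at most $1+2\ln(2B)/\nu$ times.*

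*Proof.* Let $W_t=\sum_\ell\beta^t_\ell$, so $W_0=1$. A subgame that has been selected $c$ times has weight $(1+\nu)^c/B$. Hence $W_t\le2$ implies $c\le2\ln(2B)/\nu$ for every subgame. Each completed round selects one subgame, so it also implies $t\le T$. It therefore suffices to prove the first claim.

Assume that $W_t\le2$ and that round $t$ reaches step 4. We show that $W_{t+1}\le2$. If round $s$ selects $\ell$, call $\beta^s_\ell$ the *weight of that call*. Then

$$W_{t+1}=1+\nu\cdot(\text{total weight of the calls in rounds }0,\dots,t). \tag{4}$$

The first selections of the subgames have total weight at most 1. By Lemma 4, epoch calls have total weight at most $EW_t\le2E$. It remains to bound the drift calls that are not first selections.

*Movement is paid for by a falling optimum.* Cuts are only added, weights only grow, and $\psi\le0$. So $F_r\ge F_s$ pointwise whenever $r\le s$. Let $\Phi_s=\max_ZF_s$. We have $\Phi_0\le\tau$. Round $t$ passed step 2, and its regularization term is at least $-2\lambda L=-\eta$. Hence $\Phi_t\ge\tau-3\eta$, and

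$$\Phi_0-\Phi_t\le3\eta. \tag{5}$$

For $r<s\le t$, let $d_\ell(r,s)=|\pi(x^r_\ell)-\pi(x^s_\ell)|$. Evaluate $F_r$ at the midpoint of $(x^r,v^r)$ and $(x^s,v^s)$. The concavity of $\min\{f_r,\tau\}$, inequality (2), and $F_r\ge F_s$ give

$$\Phi_r\ge\frac{(\Phi_r-\kappa)+(\Phi_s-\kappa)}2+\frac{\lambda}{81L}\sum_\ell\beta^r_\ell\,d_\ell(r,s)^2.$$

Equivalently,

$$\sum_\ell\beta^r_\ell\,d_\ell(r,s)^2\le\frac{81L}\lambda\Big(\frac{\Phi_r-\Phi_s}2+\kappa\Big). \tag{6}$$

*Summing over scales.* Write $T=2^k$. A *dyadic interval* has the form $[i2^j,(i+1)2^j]\subseteq[0,t]$ with $0\le j\le k$. At each scale $j$ there are at most $T$ such intervals, and their differences $\Phi_r-\Phi_s$ telescope. By (5), (6) and $T\kappa=\eta/2$,

$$\sum_{[r,s]\text{ dyadic}}\ \sum_\ell\beta^r_\ell\,d_\ell(r,s)^2\le(k+1)\,\frac{81L}{\lambda}\cdot2\eta=324(k+1)L^2. \tag{7}$$

*Charging the drift calls.* Suppose $\ell$ has a drift call in round $s$, and its previous selection was in round $r$. Then $d_\ell(r,s)>\eta$. Split $[r,s]$ into at most $2(k+1)$ dyadic intervals $[r',s']$. For each of them, $\beta^s_\ell=(1+\nu)\beta^r_\ell\le2\beta^{r'}_\ell$. The triangle and Cauchy–Schwarz inequalities give

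$$\eta^2\beta^s_\ell\le4(k+1)\sum_{[r',s']}\beta^{r'}_\ell\,d_\ell(r',s')^2.$$

For a fixed $\ell$, the intervals $[r,s]$ of different calls have disjoint interiors. So no term of (7) is charged twice, and these calls have total weight at most $1296(k+1)^2L^2/\eta^2$.

Finally, $E=O(L^2/\eta^2)$ and $k=O(L+\ln C)$. Substituting in (4) gives

$$W_{t+1}\le1+O\Big(\frac{(L+\ln C)^2}{CL^2}\Big).$$

Since $L\ge1$, this is at most 2 for a sufficiently large absolute constant $C$. ∎

The next two lemmas combine guarantees from the subgames into a guarantee for the whole game. This is valid because, conditional on reaching $\ell$, the two players' private histories are independent. Whatever a player remembers beyond her current hand acts only as private randomization in the subgame.

**Lemma 6.** *If the test accepts, we can compute a vector $g$ for the whole game with $\langle q,g\rangle\ge\tau-\Delta-9\eta$. Its witness is the strategy described in Section 5.3.*

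*Proof.* Consider a round with $\omega_t>0$. Write $a^t_\ell=|x^t_\ell|$ and $e^t_\ell=\gamma+\eta a^t_\ell/2$. The definition of $\pi$ gives

$$x^t_\ell-a^t_\ell\,\pi(x^t_\ell)=\gamma\big(\pi(x^t_\ell)-\mathrm{unif}\big).$$

No subgame has drifted in this round, so $|x^t_\ell-a^t_\ell p^t_\ell|\le2e^t_\ell$. The two vectors have equal mass. Hence

$$|\langle x^t_\ell-a^t_\ell p^t_\ell,\,c\rangle|\le e^t_\ell\qquad\text{for every vector }c\text{ with entries in }[0,1]. \tag{8}$$

Apply (8) to the payoffs of the witness for $g^t_\ell$. Against hand $\varphi$ and any continuation by $P_2$, its payoff weighted by $x^t_\ell$ is at least $a^t_\ell g^t_\ell(\varphi)-e^t_\ell$. The mixture over rounds therefore secures the counterfactual values

$$v^*_\ell=\sum_t\omega_t\big(a^t_\ell g^t_\ell-e^t_\ell\mathbf 1\big)=\sum_t\omega_t\big(v^t_\ell-\xi^t_\ell-e^t_\ell\mathbf 1\big).$$

Let $g(\varphi)$ be the minimum of $\sum_\ell\langle y_\ell,v^*_\ell\rangle$ over the trunk strategies of $P_2$ starting from hand $\varphi$, replaced by 0 if it is negative. The mixture witnesses $g$, and

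$$\langle q,g\rangle\ge\min_{y\in Y}\sum_\ell\langle y_\ell,v^*_\ell\rangle.$$

Next we bound the excess. Let $w$ be the vector returned by the latest call on $\ell$ before round $t$, and let $\rho^t_\ell$ be the penalty in round $t$ at $(x^t,v^t)$. By the definition of the penalty, by (8), and by the solver's guarantee,

$$\langle q^t_\ell,v^t_\ell\rangle\le\langle w,x^t_\ell\rangle+\rho^t_\ell\le a^t_\ell\langle w,p^t_\ell\rangle+e^t_\ell+\rho^t_\ell\le a^t_\ell\big(\langle q^t_\ell,g^t_\ell\rangle+\Delta\big)+e^t_\ell+\rho^t_\ell.$$

Thus $\langle q^t_\ell,\xi^t_\ell\rangle\le\rho^t_\ell+a^t_\ell\Delta+e^t_\ell$.

Fix $y\in Y$, and apply Lemma 4 with $q'=y_\ell/|y_\ell|$ whenever $y_\ell\ne0$. This gives

$$\begin{aligned}\sum_\ell\langle y_\ell,v^*_\ell\rangle\ \ge\ &\sum_t\omega_t\sum_\ell\big(\langle y_\ell,v^t_\ell\rangle-|y_\ell|\rho^t_\ell\big)\\&-\sum_t\omega_t\sum_\ell|y_\ell|\big(a^t_\ell\Delta+2e^t_\ell\big)-2\eta\sum_\ell|y_\ell|\Big(\bar a_\ell+\frac1B\Big).\end{aligned}$$

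Now use (1) and $\sum_t\omega_t=1$. The first term is at least $\sum_t\omega_tf_t(x^t,v^t)\ge\tau-2\eta$. The second term subtracts at most $\Delta+2B\gamma+\eta=\Delta+3\eta$. The third subtracts at most $4\eta$. ∎

**Lemma 7.** *If the test rejects, we can compute a vector $w$ for the whole game that has a $P_2$ witness and satisfies $\langle p,w\rangle\le\tau+\eta$.*

*Proof.* In the rejecting round, the regularization term lies in $[-\eta,0]$ by Lemma 5. Therefore

$$\min\{\max f_t,\tau\}-\eta\ \le\ \max F_t\ \le\ F_t(x^t,v^t)+\kappa\ <\ \tau-\eta.$$

So $\max f_t<\tau$. Take $(y,\mu)$ from Lemma 3(b), and put $y'_\ell=\sum_{j\text{ on }\ell}\mu_jq_j$.

$P_2$ follows $y$ in the trunk. On reaching $\ell$ with hand $\varphi$, she uses her witness from call $j$ with probability

$$\frac{\mu_jq_j(\varphi)}{\max\{y_\ell(\varphi),\,y'_\ell(\varphi)\}}.$$

With the remaining probability she plays arbitrarily.

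The mass that uses witness $j$ is at most $\mu_jq_j$ in each coordinate. The mass that plays arbitrarily is $(y_\ell-y'_\ell)_+$. Payoffs lie in $[0,1]$, so $P_1$'s counterfactual values at $\ell$ are at most the vector $\tilde w_\ell$ in (3).

Let $w(\theta)$ be the maximum of $\sum_\ell\langle x_\ell,\tilde w_\ell\rangle$ over the trunk strategies of $P_1$ starting from hand $\theta$, capped at 1. The strategy above witnesses $w$. By (3),

$$\langle p,w\rangle\le\max_Z\Lambda(\cdot\,;y,\mu)\le\tau+\eta.\qquad∎$$

**Completing the proof.** Maintain an interval $[\tau_-,\tau_+]$ and witnessed vectors $g,w$ such that

$$\langle q,g\rangle\ge\tau_--\Delta-9\eta,\qquad \langle p,w\rangle\le\tau_++\eta.$$

Start with $[0,1]$, $g=\mathbf 0$ and $w=\mathbf 1$, which any strategies witness. Test the midpoint. On acceptance, update $\tau_-$ and $g$ by Lemma 6. On rejection, update $\tau_+$ and $w$ by Lemma 7.

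After $\lceil\log_2(1/\eta)\rceil=O(L)$ tests, the interval has length at most $\eta$. The gap is then at most $\Delta+11\eta=\Delta+\varepsilon$.

By Lemma 5, each subgame is solved $O(L^5/\eta^2)$ times per test, and so $O(L^6/\varepsilon^2)$ times in total. The numbers of rounds and cuts are polynomial in $B$, $L$ and $1/\varepsilon$, and so is $1/\kappa$. Lemma 3 then gives the time and memory bounds. These bounds also cover storing every round's trunk strategy and the ranges of every call. ∎

## C Proof of Theorem 2

Choose a power of two $k$ with $1/(16\varepsilon^2)<k\le1/(8\varepsilon^2)$. Let $A$ be a $k\times k$ Hadamard matrix, so its entries are $\pm1$ and $A^\top A=kI$.

In the trunk, $P_1$ publicly chooses one of $B$ subgames. She also privately chooses a hand $\theta$ among the rows of $A$ and their negatives. $P_2$ has a single hand.

Every $z\in\mathbb R^k$ with $\|z\|_2\le1$ is the mean of some range. Indeed, $z=A^\top\alpha$ for $\alpha=Az/k$, and $|\alpha|\le\sqrt k\,\|\alpha\|_2=\|z\|_2\le1$.

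In each subgame, $P_2$ selects one *option*, and the game ends. A *coordinate option* $(i,s)$, with $s=\pm1$, pays $(1+s\theta_i)/2$. The *null option* pays $1/2$. An adversary builds each subgame's list of options as the calls arrive.

Consider one of the first $k$ calls on a subgame, and let $z$ be the mean of the requested $P_1$ range. The adversary picks an unused coordinate $i$ with the largest $|z_i|$, and adds an option $(i,s)$ with $sz_i\le0$. After the $k$th call it also adds the null option, and that list is then final. Every call is answered with a currently cheapest option: $w$ is its payoff vector and $g$ is its expected payoff.

Each answer remains exact if we later add the null option or options on unused coordinates. At the queried $z$, none of these is cheaper than the option added during that call.

Suppose the algorithm stops after fewer than $k$ calls on some subgame $\ell$. Two games are consistent with all the answers.

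1. Add the null option to every subgame. The value is $1/2$, since $P_1$ can choose mean $z=0$.
2. Add the null option to every subgame except $\ell$. In $\ell$, add $(i,+1)$ for each unused coordinate $i$. Then $\ell$ has exactly one sign $s_i$ per coordinate. By choosing $\ell$ and mean $z=s/\sqrt k$, $P_1$ secures $1/2+1/(2\sqrt k)>1/2+\varepsilon$.

The algorithm's output is the same in both games. But an $\varepsilon$-solution confines the value to an interval of length at most $\varepsilon$, a contradiction. So in the first game the algorithm makes at least $k$ calls on every subgame. No node has more than $2kB$ hands or (hand, move) pairs. ∎

## D Proof of Theorem 3

**The recursion.** Fix an integer $b\ge2$, and let $k=\lceil\log_bN\rceil\le D+1$. A terminal node $z$ has the exact solution $(U_z^\top p,\,U_zq)$, computed in time $O(M)$.

For a subgame with $m>1$ public nodes, form a trunk whose internal nodes are the nonterminal nodes with more than $m/b$ nodes in their subtrees. There are fewer than $b$ of these at each depth, so the trunk has at most $2bD+1$ nodes. Two depth-first passes find it. Each of its subgames is terminal or has at most $m/b$ nodes.

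Apply Theorem 1 to this trunk with accuracy $\varepsilon/k$, using the same procedure recursively as the solver. After $k$ levels every subgame is terminal. Errors add across levels, so the output is an $\varepsilon$-solution.

**Cost.** Let

$$R=O\big((k/\varepsilon)^2\log^6(nbDk/\varepsilon)\big)$$

be the bound of Theorem 1 on the calls per subgame. The decomposition depends only on the public tree. A subgame at level $i$ is solved at most $R^i$ times. Subgames at the same level are disjoint, and each public node is the root of at most one subgame. The total time, including the passes that find the trunks, is therefore

$$MN\,R^k\,(bQ)^{O(1)}.$$

Only one call per level is active at a time, so the memory is $n\,(bQ)^{O(1)}$.

We may assume $\delta\ge1/(D+1)$. Indeed, $N^{1/(D+1)}\le2$, so the bounds for that value of $\delta$ imply the bounds for all smaller values.

Take $b=\lceil Q^{c/\delta}\rceil$ for an absolute constant $c$. Then $\ln b=O(cQ^2)$, and so $R=O(c^6Q^{14})$. Since $Q\ge3$, a sufficiently large $c$ gives $R\le Q^c\le b^\delta$. It follows that

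$$R^k\le R\cdot R^{\log_bN}\le Q^cN^\delta.$$

This gives the stated time and memory.

**Playing.** $P_1$ runs the algorithm at the root and keeps the record of the last accepted test. If no test accepted, then $g=\mathbf 0$ and any strategy is a witness. Otherwise she draws a round $t$ with probability $\omega_t$ and follows $x^t$ in the trunk.

On reaching a nonterminal subgame $\ell$, she solves it again at the recorded ranges $(p^t_\ell,q^t_\ell)$ and continues in the same way. The recursive solver is deterministic, so it reproduces $g^t_\ell$. By induction on the level and Lemma 6, she is playing a witness for the root vector $g$. Her exploitability is therefore at most $\varepsilon$.

One play of the game requires at most $k$ such solves, each no more expensive than the first. The bounds are thus unchanged. For $P_2$, exchange the players and replace each $U_z$ by $1-U_z^\top$. ∎
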